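# Minimax Gradient-Variation Dynamic Regret: Removing the Linear Path-Length Term via Safeguarded Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

When smooth convex losses drift slowly, a learner should be able to follow a moving comparator at little cost. Yet the best known dynamic regret bound under gradient feedback, $O(\sqrt{(1+P_T+V_T)(1+P_T)})$, is at least linear in the path-length $P_T$, however small the gradient variation $V_T$ is. Whether this linear term is necessary has remained open. We show that it is not, and we determine the minimax rate. For budgets $V,P\in[1,T]$ over $T$ rounds, the optimal dimension-free regret is
$$\Theta\Big(\sqrt{VP}+\min\big\{V^{1/5}P^{4/5},\ V^{1/3}T^{2/3}\big\}\Big).$$
One deterministic algorithm attains this rate with one gradient per round, no knowledge of either budget, and no logarithmic factors. It uses learning rates far above the inverse smoothness and controls them by the post-hoc penalty principle of Takemura, Matsuno, and Sakuma. The lower bound covers randomized learners. It also rules out the rate $\sqrt{(1+V_T)(1+P_T)}$ for every learner making $T^{o(1)}$ gradient queries per round.

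## 1 Introduction

Many sequential decision problems change gradually, while their best decisions travel a long way. Online convex optimization measures performance in such problems by dynamic regret, the excess loss over a moving comparator (Zinkevich, 2003). For Lipschitz losses and comparators of path-length $P_T$, the minimax rate is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). This rate gives no credit for consecutive losses being similar.

For smooth losses, that similarity is captured by the gradient variation $V_T$. Chiang et al. (2012) obtained static regret $O(\sqrt{1+V_T})$. Zhao et al. (2020, 2024) extended this to dynamic regret
$$O\big(\sqrt{(1+V_T)(1+P_T)}+P_T\big).$$
Their algorithm Sword uses $O(\log T)$ gradients per round, and Sword++ uses one. The recent method of Yu and Zhao (2026) attains the same bound.

The additive $P_T$ dominates this bound whenever $1+V_T\ll P_T$. Zhao et al. (2024) proved that such a term is necessary for small-loss bounds, but left the gradient-variation case open. They suggested that $\sqrt{(1+V_T)(1+P_T)}$ might be optimal under multi-gradient feedback.

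Work in neighboring models does not settle the question. Mhaisen and Iosifidis (2025) avoid the additive term by minimizing, in every round, an objective that contains an entire predicted loss function. Their square-root dependence on $P_T$ also requires $P_T$ to be known or observable. Madden et al. (2021) and Kamijima et al. (2026) study accelerated tracking, but their guarantees concern the error at each round under gradual drift.

The additive term comes from a cap on the learning rate. Optimistic gradient descent has regret of order $(1+P_T)/\eta+\eta V_T$, provided that $\eta$ is below a constant multiple of the inverse smoothness. Takemura et al. (2026) faced a similar cap in the experts problem. They admitted large learning rates, recorded the regret that each one actually caused, and withdrew a rate once this penalty passed a threshold. Since a single round does bounded damage, the threshold is overshot by only a constant.

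We bring this principle to smooth convex losses, where two new difficulties arise. A large learning rate is unstable even on a fixed loss. Moreover, with one gradient per round, different rates cannot each be tested at their own points. We stabilize a large rate by averaging the iterates, as accelerated methods do. We then run one rate at a time, halving it when its penalty grows and doubling it when it has earned enough negative regret to pay for a failed attempt.

The resulting trade-off is $(1+P_T)/\eta+(\eta+\eta^4)(1+V_T)$, and it holds for all $\eta>0$ at once. This yields the term $V^{1/5}P^{4/5}$, and we prove a matching lower bound. For example, take $V=1$ and $P=T^{5/6}$. The previous bound is $T^{5/6}$, the square-root rate would be $T^{5/12}$, and the minimax regret is $\Theta(T^{2/3})$.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $1$. Let $\Pi$ be the projection onto $\mathcal X$. Each loss $f_t:\mathbb R^d\to\mathbb R$ is convex, has a $1$-Lipschitz gradient, and satisfies $\|\nabla f_t\|\le1$ on $\mathcal X$. A problem with known diameter $D$, gradient bound $G$, and smoothness $\beta$ reduces to this one through the losses $f_t(D\,\cdot)/\max\{GD,\beta D^2\}$. Asymptotic notation hides absolute constants only.

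In each of $T\ge2$ rounds, the learner plays $x_t\in\mathcal X$ and then observes $g_t=\nabla f_t(x_t)$. For comparators $u_1,\dots,u_T\in\mathcal X$, define
$$R_T(u_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
The gradient variation is
$$V_T=\sum_{t=2}^T\nu_t^2,\qquad \nu_t=\max_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|.$$
We write $\bar P=1+P_T$ and $\bar V=1+V_T$. For any sequence, $\Delta u_t=u_t-u_{t-1}$. Our target rate is
$$\Phi(V,P)=\sqrt{VP}+\min\{V^{1/5}P^{4/5},\,V^{1/3}T^{2/3}\}.$$

The lower bound allows more feedback. After playing $x_t$, a *$k$-query learner* may adaptively request $k$ pairs $(f_\tau(x),\nabla f_\tau(x))$, for any $\tau\le t$ and $x\in\mathcal X$.

Sword and Sword++ aggregate copies of optimistic gradient descent (Chiang et al., 2012; Rakhlin and Sridharan, 2013):
$$x_t=\Pi(z_{t-1}-\eta g_{t-1}),\qquad z_t=\Pi(z_{t-1}-\eta g_t).\tag{1}$$
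The analysis of (1) cancels $\eta\|\Delta x_t\|^2$ against a negative term of order $\|\Delta x_t\|^2/\eta$. This requires $\eta=O(1)$, so the term $P_T/\eta$ cannot fall below order $P_T$.

## 3 Proposed Algorithm

**Algorithm 1: Optimistic Gradient Descent with Safeguarded Acceleration**

Play any $x_1\in\mathcal X$ and observe $g_1$. Set $w_1=w_2=x_1$, the level $j=0$, and the epoch start $s=2$. For $t=2,\dots,T$:

1. If $t=s$, set $\eta=2^j/4$, $m=\max\{1,2^j\}$, $\lambda=\eta m$, $c_t=w_t$, and $L=A=0$.
2. Set $m_t=\min\{m,\,2+(t-s)/2\}$ and $\eta_t=\eta m_t/m$.
3. Compute $y_t=\Pi(c_t-\eta_tg_{t-1})$. Play $x_t=(1-1/m_t)x_{t-1}+y_t/m_t$ and observe $g_t$.
4. Compute $z_t=\Pi(c_t-\eta_tg_t)$ and $\gamma_t=\mathbf 1[m_t=m]\,(w_t-z_t)/\lambda$.
5. Pass $\gamma_t$ to Algorithm 2 and receive $w_{t+1}$. Set $c_{t+1}=z_t+\eta\gamma_t+\Delta w_{t+1}$.
6. Update the penalty $L$ and the credit $A$ by (3) below.
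7. If $L>8$, *demote*: set $j\leftarrow j-1$ and $s\leftarrow t+1$. Otherwise, if $A\ge208$, *promote*: set $j\leftarrow j+1$ and $s\leftarrow t+1$.

Algorithm 1 departs from (1) in three ways. First, it plays a running average whose window $m$ is proportional to the learning rate once that rate is large. Averaging optimistic iterates is a known route to acceleration (Cutkosky, 2019; Joulani et al., 2020). Second, its state is pulled toward an *anchor* $w_t$, so that it tracks a proximal point of the current loss. Accelerated inexact proximal methods use related regularized subproblems (Lin et al., 2015). Third, the level $j\in\mathbb Z$ has no preset limit and is governed only by observed quantities.

The safeguard uses the realized stability term
$$\pi_t=\langle g_t,x_t-z_t\rangle-\frac{\|z_t-c_t\|^2}{2\eta_t},\tag{2}$$
and updates
$$L\leftarrow L+\pi_t-\tfrac{\lambda}{4}\|\gamma_t\|^2-210\|\Delta w_t\|^2,\qquad A\leftarrow A+\lambda\|\gamma_t\|^2.\tag{3}$$
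Thus $L$ records the part of the stability term that the rest of the analysis cannot absorb. As in Takemura et al. (2026), one round raises it by at most $1$, whatever the learning rate. The credit $A$ enters the regret with a negative sign, and we use it to readmit rates that failed earlier.

We always have
$$\|\gamma_t\|\le1\quad\text{and}\quad\lambda\|\gamma_t\|^2\le1.$$
For $m\ge2$, this follows from $\lambda=m^2/4\ge1$. For $m=1$, we have $c_t=w_t$ and $\lambda=\eta\le1/4$, and nonexpansiveness of $\Pi$ gives $\|w_t-z_t\|\le\eta$.

The anchor is learned from the vectors $\gamma_t$. We use the ensemble of Zhang et al. (2018) with a movement correction as in Zhao et al. (2024).

**Algorithm 2: Anchor Learner**

Let $M=\lceil\log_2T\rceil$. Run in stages with budgets $B=1,2,4,\dots$.

1. When a stage starts at round $t$, set $\epsilon=1/(2000\sqrt B)$. For $i=1,\dots,M$, set $w_{t,i}=w_t$, $\omega_t(i)\propto2^{-i}$, and $\alpha_i=\min\{(2^i/B)^{1/2},(2^i/B)^{1/3}\}$.
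2. On receiving $\gamma_t$, set $w_{t+1,i}=\Pi(w_{t,i}-\alpha_i\gamma_t)$ and $\ell_t(i)=\langle\gamma_t,w_{t,i}\rangle+428\|w_{t+1,i}-w_{t,i}\|^2$.
3. Set $\omega_{t+1}(i)\propto\omega_t(i)e^{-\epsilon\ell_t(i)}$ and output $w_{t+1}=\sum_i\omega_{t+1}(i)w_{t+1,i}$.
4. End the stage once its sum of $\|\gamma_t\|^2$ reaches $B$.

The anchor does not move when $\gamma_t=0$. In total, a round costs one gradient and $O(\log T)$ projections and vector operations.

## 4 Regret Analysis

Full proofs appear in Appendix A. For an epoch $I$, write
$$A_I=\sum_{t\in I}\lambda\|\gamma_t\|^2,\qquad W_I=\sum_{t\in I}\|\Delta w_t\|^2,\qquad V_I=\sum_{t\in I}\nu_t^2.$$
Our first lemma reduces the regret in an epoch to the linear regret of the anchor.

**Lemma 1.** *For every epoch $I$ and every comparator sequence,*
$$\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le4-\tfrac12A_I+4W_I+\sum_{t\in I}\big(\pi_t+\langle\gamma_t,w_t-u_t\rangle+4\|\Delta u_t\|^2\big).$$

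The main technical step shows that a large penalty can occur only if the losses have changed.

**Lemma 2.** *For every epoch $I$ with parameter $\lambda$,*
$$\sum_{t\in I}\pi_t\le7+\tfrac14A_I+210W_I+314(\lambda+\lambda^2)V_I.$$

*Proof Sketch.* For small learning rates, the usual cancellation applies. For large ones, averaging bounds $\pi_t$ by $(m-1)(f_t(x_{t-1})-f_t(x_t))+\eta\nu_t^2$. We telescope these differences relative to the Moreau envelope of $f_t$ at $w_t$. The remainder involves the distances from the anchor to the iterate and to the proximal point. The averaging recursion controls the first distance. The inequality behind Lemma 1, with the proximal points as comparators, controls the second. ∎

Every demotion therefore consumes variation. A level can be revisited after a promotion only through a demotion, so the variation also limits how much credit is collected at low levels. Let $A_{\rm tot}=\sum_IA_I$ and $Z=\sum_{t=2}^T\|\gamma_t\|^2$.

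**Lemma 3.** *The number of epochs is at most $A_{\rm tot}/104+O(\sqrt{\bar V})$. Moreover, for every $\mu>0$,*
$$Z\le A_{\rm tot}/\mu+O\big(1+(1+\mu)V_T\big).$$

**Lemma 4.** *For every comparator sequence, Algorithm 2 satisfies*
$$\sum_{t=2}^T\big(\langle\gamma_t,w_t-u_t\rangle+214\|\Delta w_{t+1}\|^2\big)\le O\Big(\sqrt{\bar P(1+Z)}+\bar P^{2/3}(1+Z)^{1/3}\Big).$$

The parameter $\mu$ appears only in the analysis, so it can be chosen separately for each comparator. This gives our upper bound.

**Theorem 5 (Dynamic Regret Bound).** *For every loss sequence, and simultaneously for all comparator sequences, Algorithm 1 satisfies*
$$R_T(u_{1:T})\le O\Big(\sqrt{\bar V\bar P}+\min\{\bar V^{1/5}\bar P^{4/5},\,\bar V^{1/3}T^{2/3}\}\Big).$$

When $\bar P\le\bar V$, this matches the bound of Sword++. When $\bar P>\bar V$, it is smaller by a factor of order at least $(\bar P/\bar V)^{1/5}$. It also gives regret $O(\bar V^{1/3}T^{2/3})$ against the per-round minimizers, regardless of their path-length.

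**Remark 1 (Necessity of large learning rates).** A sharper analysis of capped ensembles could not give Theorem 5. Let $\mathcal X=[-1/2,1/2]$, $T=n^3$, and $f_t(x)=\pm x/(8n)$, with the sign flipping every $n$ rounds. Then $V_T\le1$, and the minimizers have $P_T=n^2-1$. Every copy of (1) started at $0$ with $\eta\le1$ stays in $[-1/4,1/4]$, and so does every mixture of such copies. Their regret is therefore at least $n^2/32\ge P_T/32$.

Finally, no algorithm improves on Theorem 5.

**Theorem 6 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $V,P\in[1,T]$ and $k\ge1$. Let $\mathcal X$ be the ball of radius $1/2$ in $\mathbb R^d$, where $d$ exceeds a fixed polynomial in $kT$. For every randomized $k$-query learner, there are fixed losses and comparators with $V_T\le V$ and $P_T\le P$ such that*
$$\mathbb E[R_T(u_{1:T})]\ge c\,k^{-2}\,\Phi(V,P).$$

*Proof Sketch.* Take $k=1$. All losses share a fixed function made of many hidden chains, which contributes no variation. In each phase of about $n$ rounds, a linear term of size about $n^{-2}$ is slowly switched on and off at the head of a new chain. The learner cannot discover the whole chain in time. A phase thus costs variation $n^{-5}$ and path-length $1$, and it forces regret of order $1/n$. Taking $n\approx(P/V)^{1/5}$ gives $V^{1/5}P^{4/5}$. ∎

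Theorems 5 and 6 show that the dimension-free minimax regret is $\Theta(\Phi(V,P))$ for any constant number of queries per round. With the $O(\log T)$ queries used by Sword, they determine it up to a factor $O(\log^2T)$.

## 5 Conclusion

We determined the minimax dynamic regret of smooth online convex optimization under gradient feedback, in terms of gradient variation, path-length, and horizon. Supervising large learning rates after the fact removes the linear path-length term. The term that replaces it reflects the oracle complexity of smooth minimization. Our lower bound needs high dimension and a bounded query budget, so it does not address fixed dimension or unlimited access to past losses. The upper bound uses smoothness on all of $\mathbb R^d$. We have not optimized the constants or evaluated the algorithm empirically.

## A Missing Proofs

### A.1 Useful Inequalities

We use three standard facts.

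- **(F1)** If $c\in\mathbb R^d$, $z=\Pi(c-\eta g)$, and $u\in\mathcal X$, then $2\eta\langle g,z-u\rangle\le\|u-c\|^2-\|u-z\|^2-\|z-c\|^2$.
- **(F2)** For all $x,y$, we have $\langle\nabla f_t(x),y-x\rangle\le f_t(y)-f_t(x)-\frac12\|\nabla f_t(x)-\nabla f_t(y)\|^2$ (Nesterov, 2004, Theorem 2.1.5).
- **(F3)** The function $f_t-f_{t-1}$ is $\nu_t$-Lipschitz on $\mathcal X$.

Convexity and (F1) for $z_t$ give, for every $u\in\mathcal X$,
$$f_t(x_t)-f_t(u)\le\pi_t+\frac{\|u-c_t\|^2-\|u-z_t\|^2}{2\eta_t}.\tag{4}$$
Applying (F1) to $y_t$ with $u=z_t$ gives
$$\pi_t\le\langle g_t,x_t-y_t\rangle+\langle\Delta g_t,y_t-z_t\rangle-\frac{\|y_t-z_t\|^2+\|y_t-c_t\|^2}{2\eta_t}.$$
We have $\|\Delta g_t\|^2\le2\nu_t^2+2\|\nabla f_t(x_t)-\nabla f_t(x_{t-1})\|^2$. Young's inequality then yields
$$\pi_t\le\langle g_t,x_t-y_t\rangle+\eta_t\nu_t^2+\eta_t\|\nabla f_t(x_t)-\nabla f_t(x_{t-1})\|^2-\frac{\|y_t-c_t\|^2}{2\eta_t}.\tag{5}$$
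Suppose $m\ge2$. Then $m_t\ge2$ and $\eta_t=m_t/4\le(m_t-1)/2$. Since $x_t-y_t=(m_t-1)(x_{t-1}-x_t)$, fact (F2) turns (5) into
$$\pi_t\le(m_t-1)\big(f_t(x_{t-1})-f_t(x_t)\big)+\eta_t\nu_t^2-\frac{\|y_t-c_t\|^2}{2\eta_t}.\tag{6}$$

Call round $t$ a *warm-up* round if $m_t<m$, and a *steady* round otherwise. Warm-up rounds occur only when $m\ge4$. They form the first $2m-4$ rounds of the epoch, unless the epoch ends sooner. Let $\rho=1-1/m$. Within an epoch,
$$c_{t+1}=\begin{cases}z_t&\text{if $t$ is a warm-up round},\\ w_{t+1}+\rho(z_t-w_t)&\text{if $t$ is a steady round}.\end{cases}$$
In particular, the first steady round $p$ has $c_p\in\mathcal X$.

### A.2 Proof of Lemma 1

**Warm-up rounds.** Let these be $s,\dots,q$. The rate $\eta_t=(t-s+4)/8$ is increasing, with $\eta_s=1/2$. Also, $\|u_t-z_{t-1}\|^2-\|u_{t-1}-z_{t-1}\|^2\le2\|\Delta u_t\|$. Summing (4) gives
$$\sum_{t=s}^q\big(f_t(x_t)-f_t(u_t)\big)\le1+\sum_{t=s}^q\pi_t+\sum_{t=s+1}^q\frac{\|\Delta u_t\|}{\eta_t}.\tag{7}$$
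By Young's inequality, the last sum is at most $1+4\sum_t\|\Delta u_t\|^2$, because $\sum_{t>s}1/(16\eta_t^2)\le4\sum_{i\ge5}i^{-2}\le1$.

**Steady rounds.** Let these be $p,\dots,q$. Put
$$a_t=u_t-w_t,\qquad b_t=c_t-w_t,\qquad e_t=z_t-w_t=-\lambda\gamma_t.$$
Set $a_{q+1}=a_q$ and $b_{q+1}=\rho e_q$, so that $b_{t+1}=\rho e_t$ for all $p\le t\le q$. With $\phi_t=\|a_t-b_t\|^2-\|a_t\|^2$, expanding the squares gives
$$\begin{aligned}\sum_{t=p}^q\big(\|a_t-b_t\|^2-\|a_t-e_t\|^2\big)={}&\phi_p-\phi_{q+1}\\&+\sum_{t=p}^q\Big(\tfrac2m\langle a_t,e_t\rangle-2\rho\langle\Delta a_{t+1},e_t\rangle-\tfrac{1+\rho}m\|e_t\|^2\Big).\end{aligned}$$

If $m=1$, then $\rho=0$ and $\phi_p=\phi_{q+1}=0$. If $m\ge2$, then $\phi_p-\phi_{q+1}\le2$, $2\eta\ge1$, and $\lambda=4\eta^2$. In that case,
$$-\frac1\eta\langle\Delta a_{t+1},e_t\rangle\le\frac{\|e_t\|^2}{2\lambda}+2\|\Delta a_{t+1}\|^2.$$
In both cases, dividing the identity by $2\eta$ and using (4) gives
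$$\sum_{t=p}^q\big(f_t(x_t)-f_t(u_t)\big)\le2+\sum_{t=p}^q\Big(\pi_t+\langle\gamma_t,w_t-u_t\rangle-\tfrac\lambda2\|\gamma_t\|^2\Big)+2\sum_{t=p+1}^q\|\Delta a_t\|^2.\tag{8}$$
Add (7) and (8). The lemma follows because $\gamma_t=0$ during warm-up and $\|\Delta a_t\|^2\le2\|\Delta u_t\|^2+2\|\Delta w_t\|^2$. ∎

### A.3 Proof of Lemma 2

#### Case 1: small learning rate ($m=1$)

Here $x_t=y_t$, $c_t=w_t$, and $\lambda=\eta\le1/4$. By (5) and smoothness,
$$\pi_t\le\lambda\nu_t^2+\tfrac14\|\Delta x_t\|^2-2\|x_t-w_t\|^2.$$
In the first round of the epoch, use $\|\Delta x_t\|\le1$. In later rounds, use
$$\|\Delta x_t\|^2\le3\big(\|x_t-w_t\|^2+\|\Delta w_t\|^2+\|x_{t-1}-w_{t-1}\|^2\big).$$
Summing gives $\sum_{t\in I}\pi_t\le\frac14+\frac34W_I+\lambda V_I$.

#### Case 2: large learning rate ($m\ge2$)

Here $m=2\sqrt\lambda$ and $\lambda\ge1$.

**Warm-up rounds.** Suppose there are warm-up rounds $s,\dots,q$, so that $m\ge4$. Let $\Sigma_0$ and $V_0$ be their sums of $\pi_t$ and $\nu_t^2$. Take $u^*\in\arg\min_{\mathcal X}f_q$ and put $h_t=f_t(x_t)-f_t(u^*)$. Then $h_{s-1}\le1$ and $h_q\ge0$.

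By (F3), $f_t(x_{t-1})-f_t(x_t)\le h_{t-1}-h_t+\nu_t$. We sum (6) by parts, using $m_s=2$ and $\Delta m_t=1/2$:
$$\Sigma_0\le1+\tfrac12\sum_{t=s}^qh_t-(m_q-\tfrac12)h_q+m\sqrt{2mV_0}+\tfrac m4V_0.$$
Inequality (7) with the constant comparator $u^*$ gives $\sum_{t=s}^qh_t\le1+\Sigma_0$. Hence
$$\Sigma_0+(2m_q-1)h_q\le3+2\sqrt{2m^3V_0}+\tfrac m2V_0\le4+3m^3V_0\le4+12\lambda^2V_0.$$
This proves the lemma if the epoch has no steady round.

Otherwise, let $p$ be the first steady round and let $h=f_{p-1}(x_{p-1})-\min_{\mathcal X}f_{p-1}$. A completed warm-up ends with $m_q=m-1/2$, so
$$\Sigma_0+2(m-1)h\le4+12\lambda^2V_0.\tag{9}$$
When $m=2$ there is no warm-up, and (9) holds with $\Sigma_0=V_0=0$ because $h\le1$.

**Steady rounds.** Let these be $p,\dots,q$. Unmarked sums range over them. Define
$$\Sigma=\sum\pi_t,\quad U=\lambda^2\sum\nu_t^2,\quad W=\sum\|\Delta w_t\|^2,\quad Y=\sum\frac{\|y_t-c_t\|^2}{2\eta}.$$
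For $p-1\le t\le q$, let $v_t$ minimize $f_t(v)+\|v-w_t\|^2/(2\lambda)$ over $\mathcal X$, and let $E_t$ be the minimum value. Put
$$a_t=v_t-w_t,\qquad Q=\frac1\lambda\sum\|a_t\|^2,\qquad\Gamma=3+\sqrt Y+\sqrt{A_I}+2\sqrt W.$$

*Step 1: distance from the iterates to the anchor.* Equip sequences with the norm $(\lambda^{-1}\sum\|\xi_t\|^2)^{1/2}$. Let $X_0,X_1,X_2$ be the norms of $x_{t-1}-w_t$, $x_t-w_t$, and $y_t-w_t$, respectively.

The averaging rule gives $X_1\le\rho X_0+X_2/m$. Shifting the index gives
$$X_0\le X_1+\frac{1+\sqrt W}{\sqrt\lambda}=X_1+\frac{2(1+\sqrt W)}m.$$
Therefore $X_0\le X_2+2+2\sqrt W$.

Next, write $y_t-w_t=(y_t-c_t)+(c_t-w_t)$. We have $\|c_p-w_p\|\le1$, and $c_t-w_t=-\rho\lambda\gamma_{t-1}$ for $t>p$. Since $2\eta\le\lambda$, it follows that $X_2\le\sqrt Y+\sqrt{A_I}+1$. Consequently,
$$X_0\le\Gamma\quad\text{and}\quad X_1\le\Gamma.\tag{10}$$

*Step 2: distance from the proximal points to the anchor.* The optimality condition for $v_t$ is
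$$\langle\lambda\nabla f_t(v_t)+a_t,\,x-v_t\rangle\ge0\quad\text{for all }x\in\mathcal X.\tag{11}$$
Add (11) at time $t$ with $x=v_{t-1}$ to (11) at time $t-1$ with $x=v_t$. Let $r_t=\lambda(\nabla f_t(v_t)-\nabla f_{t-1}(v_t))$. Monotonicity of $\nabla f_{t-1}$ gives
$$0\ge2\langle\Delta a_t+r_t,\Delta a_t+\Delta w_t\rangle=\|\Delta a_t+r_t+\Delta w_t\|^2+\|\Delta a_t\|^2-\|r_t\|^2-\|\Delta w_t\|^2.$$
Thus $\sum\|\Delta a_t\|^2\le U+W$.

Convexity, (11), and (10) also give
$$\sum\big(f_t(x_t)-f_t(v_t)\big)\ge\frac1\lambda\sum\big(\|a_t\|^2-\langle a_t,x_t-w_t\rangle\big)\ge Q-\sqrt Q\,\Gamma\ge\tfrac34Q-\Gamma^2.$$
Now apply (8) with $u_t=v_t$. Since $-\langle\gamma_t,a_t\rangle-\frac\lambda2\|\gamma_t\|^2\le\|a_t\|^2/(2\lambda)$, the same sum is at most $2+\Sigma+Q/2+2U+2W$. Hence
$$Q\le4\big(\Gamma^2+2+\Sigma+2U+2W\big).\tag{12}$$

*Step 3: telescoping.* Put $H_t=f_t(x_t)-E_t$. Then $H_{p-1}\le h$ and $H_q\ge-1/(2\lambda)$. Also,
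$$E_{t-1}\le f_{t-1}(v_t)+\frac{\|a_t+\Delta w_t\|^2}{2\lambda}.$$
Together with (F3), this gives
$$f_t(x_{t-1})-f_t(x_t)\le H_{t-1}-H_t+\nu_t\|x_{t-1}-v_t\|+\frac{\|a_t\|\|\Delta w_t\|}\lambda+\frac{\|\Delta w_t\|^2}{2\lambda}.$$
Insert this in (6) and sum. We have $m-1\le2\sqrt\lambda$, $(m-1)/(2\lambda)\le1/2$, and $\eta\le\lambda^2/2$. Cauchy–Schwarz and (10) give
$$\begin{aligned}\Sigma+Y&\le(m-1)h+\tfrac12(1+W+U)+2\sqrt U\,\Gamma+2\sqrt Q\,(\sqrt U+\sqrt W)\\&\le(m-1)h+\tfrac12(1+W+U)+\frac{\Gamma^2+Q}{100}+300U+200W.\end{aligned}$$
Substitute (12), and then $\Gamma^2\le4(9+Y+A_I+4W)$:
$$0.96\,\Sigma+0.8\,Y\le(m-1)h+2.38+0.2A_I+201.38W+300.58U.$$
Therefore
$$\Sigma\le2(m-1)h+3+\tfrac14A_I+210W+314U.$$
Combining this with (9) completes the proof. ∎

### A.4 Proof of Lemma 3

Let $\lambda_j$ be the value of $\lambda$ at level $j$. Thus $\lambda_j=2^j/4$ for $j\le0$ and $\lambda_j=4^j/4$ for $j\ge0$. We ignore any change of level after round $T$. By (3) and Lemma 2, an epoch $I$ that ends with a demotion from level $j$ satisfies
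$$314(\lambda_j+\lambda_j^2)V_I>1.\tag{13}$$

Let $N_\uparrow$ be the number of promotions and $j_T$ the level of the last epoch. There are $1+2N_\uparrow-j_T$ epochs, and $N_\uparrow\le A_{\rm tot}/208$. If $j_T<0$, a demotion occurred from level $j_T+1\le0$. Then (13) gives $-j_T\le\log_2(200V_T)=O(\sqrt{\bar V})$. This proves the first claim.

For the second claim, let $N_j$ be the number of epochs at level $j$. Let $D_j$ count those that end in demotion, and let $V^{(j)}$ be the total variation in all $N_j$ of them. By (13),
$$D_j\le314(\lambda_j+\lambda_j^2)V^{(j)}.$$

Consider the level-$j$ epochs that do not end in demotion. Between any two of them there is a demotion from level $j+1$. If $j<0$, there is also one before the first. Hence
$$N_j\le D_j+D_{j+1}+\mathbf 1[j\ge0].$$
Every epoch has $A_I\le209$, and $\lambda_{j+1}\le4\lambda_j$. So the contribution of level $j$ to $Z$ is at most
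$$\frac{209N_j}{\lambda_j}=O\Big((1+\lambda_j)\big(V^{(j)}+V^{(j+1)}\big)+\frac{\mathbf 1[j\ge0]}{\lambda_j}\Big).$$
Summing over levels with $\lambda_j\le\mu$ gives $O(1+(1+\mu)V_T)$. The other levels contribute at most $A_{\rm tot}/\mu$. ∎

### A.5 Proof of Lemma 4

Fix a stage with budget $B$. Within it, $\sum_t\|\gamma_t\|^2\le B+1\le2B$. Let $\delta_t=\|\omega_{t+1}-\omega_t\|_1$. Convexity and the diameter bound give
$$\|\Delta w_{t+1}\|^2\le2\sum_i\omega_{t+1}(i)\|w_{t+1,i}-w_{t,i}\|^2+2\delta_t^2.$$
Therefore
$$\langle\gamma_t,w_t\rangle+214\|\Delta w_{t+1}\|^2\le\langle\ell_t,\omega_{t+1}\rangle+\|\gamma_t\|\delta_t+428\delta_t^2.$$
For every $i$, the exponential update satisfies
$$\langle\ell_t,\omega_{t+1}\rangle=\ell_t(i)+\frac1\epsilon\Big(\ln\frac{\omega_{t+1}(i)}{\omega_t(i)}-\mathrm{KL}(\omega_{t+1}\|\omega_t)\Big).$$
Pinsker's inequality gives $\mathrm{KL}\ge\delta_t^2/2$. Since $428\le1/(4\epsilon)$, the terms in $\delta_t$ total at most $\epsilon\|\gamma_t\|^2$. The initial weight of $i$ is at least $2^{-i}$, so the logarithms sum to at most $i$.

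The usual telescoping bound for projected gradient descent (Zinkevich, 2003) is
$$\sum_t\langle\gamma_t,w_{t,i}-u_t\rangle\le\frac{1+2P_T}{2\alpha_i}+\frac{\alpha_i}2\sum_t\|\gamma_t\|^2.$$
Thus the stage contributes at most
$$\frac{\bar P}{\alpha_i}+\alpha_iB+856\,\alpha_i^2B+\frac i\epsilon+2\epsilon B.$$
Since $\bar P\le T$, some $i\in\{1,\dots,M\}$ satisfies $\bar P\le2^i\le2\bar P$. For this $i$, the contribution is $O(\sqrt{\bar PB}+\bar P^{2/3}B^{1/3})$. The budgets double, and the last is at most $1+Z$. Summing over stages proves the lemma. ∎

### A.6 Proof of Theorem 5

**Combining the lemmas.** Since $\pi_t\le1$, every epoch ends with $L\le9$. That is,
$$\sum_{t\in I}\pi_t\le9+\tfrac14A_I+210W_I.$$
Insert this in Lemma 1 and sum over epochs. Each epoch contributes a constant $13$, and round $1$ contributes at most $1$. The first claim of Lemma 3 then gives
$$R_T(u_{1:T})\le O(\sqrt{\bar V})-\tfrac18A_{\rm tot}+\sum_{t=2}^T\big(\langle\gamma_t,w_t-u_t\rangle+214\|\Delta w_t\|^2+4\|\Delta u_t\|^2\big).$$

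Fix any $\zeta>0$ and let $\psi=\zeta+\zeta^2$. Recall that $\Delta w_2=0$. By Lemma 4 and the weighted AM–GM inequality, the terms involving $w_t$ sum to at most $C(\bar P/\zeta+\psi(1+Z))$, for an absolute constant $C$.

Apply Lemma 3 with $\mu=8C\psi$. The resulting term $A_{\rm tot}/8$ cancels. Since $\psi+\psi^2=O(\zeta+\zeta^4)$ and $\sqrt{\bar V}\le1/\zeta+\zeta\bar V$, we obtain
$$R_T(u_{1:T})\le O\Big(\frac{\bar P}\zeta+(\zeta+\zeta^4)\bar V+\sum_{t=2}^T\|\Delta u_t\|^2\Big).\tag{14}$$
If $\bar P\le\bar V$, take $\zeta=\sqrt{\bar P/\bar V}$. As $\sum_t\|\Delta u_t\|^2\le P_T$, the regret is $O(\sqrt{\bar V\bar P})$, as required.

**Smoothing the comparator.** Now suppose $\bar V<\bar P$, and recall that $\bar P\le T$. Extend $f_t$ and $u_t$ to all $t\in\mathbb Z$ by repeating their first and last values. For an integer $1\le n\le T$, put
$$\tilde u_t=\frac1{2n+1}\sum_{|i|\le n}u_{t+i},\qquad\tilde P=\min\{P_T,\,T/n\}.$$
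Each step of $\tilde u$ has length at most $1/n$, and averaging does not increase path-length. So $\tilde u_{1:T}$ has path-length at most $\tilde P$, and $\sum_{t=2}^T\|\Delta\tilde u_t\|^2\le\tilde P/n$. By (14) with $\zeta=n$,
$$R_T(\tilde u_{1:T})\le O(\tilde P/n+n^4\bar V).$$

It remains to compare the losses of $\tilde u$ and $u$. All sums below have finitely many nonzero terms. Apply Jensen's inequality and pair the offsets $i$ and $-i$:
$$\sum_{t\in\mathbb Z}\big(f_t(\tilde u_t)-f_t(u_t)\big)\le\frac1{2n+1}\sum_{i=1}^n\sum_{t\in\mathbb Z}\big[(f_{t+i}-f_t)(u_t)-(f_{t+i}-f_t)(u_{t+i})\big].$$
By (F3), the bracket is at most $(\nu_{t+1}+\dots+\nu_{t+i})\|u_{t+i}-u_t\|$. Moreover,
$$\sum_t(\nu_{t+1}+\dots+\nu_{t+i})^2\le n^2V_T,\qquad\sum_t\|u_{t+i}-u_t\|^2\le\min\{nP_T,\,T+n\}\le2n\tilde P.$$
By Cauchy–Schwarz, the sum over $\mathbb Z$ is at most $\sqrt{n^3V_T\tilde P}\le\tilde P/n+n^4V_T$.

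At most $2n$ of its nonzero terms lie outside $\{1,\dots,T\}$, and each has absolute value at most $1$. Hence
$$R_T(u_{1:T})\le O\Big(\min\Big\{\frac{P_T}n,\frac T{n^2}\Big\}+n^4\bar V\Big).$$
Taking $n=\lfloor(\bar P/\bar V)^{1/5}\rfloor$ gives $O(\bar V^{1/5}\bar P^{4/5})$. Taking $n=\lfloor(T/\bar V)^{1/6}\rfloor$ gives $O(\bar V^{1/3}T^{2/3})$. ∎

### A.7 Proof of Theorem 6

Symbols introduced in this subsection are local to it. We draw each instance at random before the game. A fixed instance with the same lower bound then exists by averaging.

**Random linear losses.** This construction is standard (cf. Zhang et al., 2018). Let $S=\lfloor\min\{V,P\}\rfloor$ and $n=\lfloor V/S\rfloor$. For $t\le Sn$, let $f_t(x)=\sigma_tx(1)/2$ with independent uniform signs $\sigma_t$. Afterwards, let $f_t=0$. Then $V_T\le Sn\le V$.

Let the comparator be the best fixed point on each of the $S$ blocks of length $n$, and constant afterwards. Then $P_T\le S\le P$. The learner's expected loss is zero, so Khintchine's inequality gives
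$$\mathbb E[R_T]\ge\tfrac S4\sqrt{n/2}=\Omega\big(\sqrt{V\min\{V,P\}}\big).\tag{15}$$
If $P\le V$, then $\Phi(V,P)\le2\sqrt{VP}$, and the theorem follows.

**Hidden chains.** We adapt the chain quadratic of Nesterov (2004), using flat links and a random rotation as in Woodworth and Srebro (2016). Fix integers $S,n\ge1$ with $2nS\le T$. Set
$$N=2n(k+1),\quad a=\frac1{24N^2},\quad\delta=\frac1{36N^{3/2}},\quad K=S(N+1),$$
and assume $d\ge K+K^2/\delta^2$.

Draw a uniformly random orthonormal family $v_{r,i}$, for $1\le r\le S$ and $0\le i\le N$. Let $\xi_{r,0}(x)=\langle v_{r,0},x\rangle/\sqrt N$, and let $\xi_{r,i}(x)=\langle v_{r,i},x\rangle$ for $i\ge1$. With $[y]_+=\max\{y,0\}$, define
$$F(x)=\frac18\sum_{r=1}^S\sum_{i=1}^N\big[\xi_{r,i-1}(x)-\xi_{r,i}(x)-2\delta\big]_+^2.$$
Call the $(r,i)$ summand *link* $(r,i)$. The linear map $x\mapsto(\xi_{r,i-1}(x)-\xi_{r,i}(x))_{r,i}$ has norm at most $2$, so $F$ is convex with a $1$-Lipschitz gradient. Since $\nabla F(0)=0$, we have $\|\nabla F\|\le1/2$ on $\mathcal X$.

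Split the first $2nS$ rounds into $S$ phases of length $2n$. If $t$ is the $\tau$-th round of phase $r$, let $\theta_t=\min\{\tau,2n-\tau\}/n$ and
$$f_t(x)=F(x)-a\theta_t\langle v_{r,0},x\rangle,\qquad u_t=\frac13\Big(v_{r,0}+\frac1{\sqrt N}\sum_{i=1}^Nv_{r,i}\Big).$$
After the last phase, let $f_t=F$ and keep $u_t$ fixed.

These losses satisfy the assumptions of Section 2. Also $\|u_t\|=\sqrt2/3\le1/2$ and $F(u_t)=0$. Hence $f_t(u_t)=-a\theta_t/3$ during the phases, and later rounds contribute nonnegative regret. The weights $\theta_t$ sum to $n$ in each phase, and
$$P_T\le S,\qquad V_T\le2nS(a/n)^2\le S/n^5.\tag{16}$$

**The end of each chain stays hidden.** Count each played point as one more query, and assume without loss of generality that all queries are used. Phase $r$ then has exactly $N$ query points $X_{r,1},\dots,X_{r,N}$. Order index pairs lexicographically and fix the learner's random bits.

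Consider an auxiliary run in which the query at $X_{r,l}$ is answered after deleting all links with index greater than $(r,l)$. By induction, $X_{r,l}$ in this run is determined by the vectors with index less than $(r,l)$. Given those vectors, each remaining vector $v$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Thus
$$\mathbb E\langle v,X_{r,l}\rangle^2\le\frac1{4(d-K)}.$$
By Markov's inequality and a union bound over at most $K^2$ pairs, the event
$$\mathcal E=\big\{|\langle v_{r',i},X_{r,l}\rangle|\le\delta\ \text{ whenever }(r',i)\ge(r,l)\big\}$$
has probability at least $3/4$.

On $\mathcal E$, each deleted link has zero value and zero gradient at the query point. The true run therefore coincides with the auxiliary run. In particular, every point played in phase $r$ satisfies $|\xi_{r,N}(x_t)|\le\delta$.

**Regret.** Suppose $\mathcal E$ holds. Let $t$ be in phase $r$, and put $\chi=\langle v_{r,0},x_t\rangle$. The arguments of the $N$ links of chain $r$ sum to at least
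$$\frac\chi{\sqrt N}-3N\delta=\frac{\chi-1/12}{\sqrt N}.$$
Cauchy–Schwarz, followed by minimization over $\chi$, gives
$$f_t(x_t)\ge\frac{[\chi-1/12]_+^2}{8N^2}-a\theta_t\chi\ge-\frac{a\theta_t}{12}-2N^2a^2\theta_t^2\ge-\frac{a\theta_t}6.$$
So the regret of round $t$ is at least $a\theta_t/6$ on $\mathcal E$. It is always at least $-a\theta_t/6$, because $f_t\ge-a\theta_t/2$ on $\mathcal X$. Therefore
$$\mathbb E[R_T]\ge\frac{anS}{12}=\frac S{1152\,n(k+1)^2}.\tag{17}$$

**Choice of parameters.** Suppose $P>V$, and let $P'=\min\{P,V^{1/6}T^{5/6}\}\ge V$. Since $V<P\le T$,
$$V^{1/5}(P')^{4/5}=\min\{V^{1/5}P^{4/5},\,V^{1/3}T^{2/3}\}\ge\sqrt{VP}.$$
Thus $\Phi(V,P)\le2V^{1/5}(P')^{4/5}$.

If $P'<4$, then $\Phi(V,P)\le8$, and (15) suffices. Otherwise, take
$$S=\lfloor P'/4\rfloor,\qquad n=\lceil(P'/V)^{1/5}\rceil.$$
Then $2nS\le(P')^{6/5}V^{-1/5}\le T$, and (16) gives $P_T\le P$ and $V_T\le V$. Finally, $S/n\ge V^{1/5}(P')^{4/5}/16$, so (17) gives $\mathbb E[R_T]=\Omega(k^{-2}\Phi(V,P))$. ∎
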